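\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}

\title{\bf Exact Extremum-Seeking Boundary Control of a Schr\"odinger PDE from Noise-Free Cost Measurements,\\ with Sharp Regularity Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies extremum seeking (ES) for an unknown static map whose complex input is the uncontrolled boundary value of a known one-dimensional Schr\"odinger equation. The existing design feeds back the distributed state and converges locally to a neighborhood of the optimum of a quadratic map. We construct boundary controllers that read only the noise-free output of the map and bring an unknown, compatible $H^2$ initial state exactly to the optimum in any prescribed time. For quadratic maps this is achieved globally and with finite energy, that is, with the state in $H^1$. For arbitrary continuous maps with a unique global maximizer it is achieved globally with the state in $H^{1/2}$. If a bound on the initial $H^2$ error is known, the state can be kept in $H^s$ for any given $s<1$. For this class of maps both exponents, $1/2$ and $1$, are sharp among deterministic controllers, even when the whole state is measured and only asymptotic convergence is required. The second threshold is geometric: below finite energy the map input can fill a disk, whereas at finite energy its path has zero area.
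\end{abstract}

\section{Introduction}

Extremum seeking through partial differential equations (PDEs) is usually based on sinusoidal probing, backstepping and averaging \cite{book}. Biazetto, de Andrade, Oliveira and Krstic \cite{source} brought this method to the Schr\"odinger equation, where the input of the map is complex and the search is therefore planar. Their controller combines distributed state feedback with the Newton scheme of \cite{newton}. For a locally quadratic map, probing amplitude $a$ and large frequency $\omega$, their Theorem~1 gives a locally exponentially stable periodic solution. The ultimate errors in the boundary input, the map input and the map output are, respectively,
\begin{equation}\label{eq:old}
\mathcal O(|a|e^{\sqrt\omega}+1/\omega),\qquad \mathcal O(|a|+1/\omega),\qquad \mathcal O(|a|^2+1/\omega^2).
\end{equation}
Their later theorem for the Euler--Bernoulli beam \cite{beam} is also local, uses distributed measurements, and leaves a residual error.

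Some of these restrictions have been lifted for other plants. Unbiased exponential convergence is known for scalar quadratic maps behind delays and diffusion \cite{unbiased}. Prescribed-time designs reach a neighborhood of the optimum through delays and PDEs \cite{chirp}, and reach the exact optimum of strongly convex maps without PDE dynamics \cite{pt}. Feedback from the cost alone is studied for diffusion systems in \cite{guay}, and sampled-data ES performs global search on stable plants \cite{khong}. These results do not cover the Schr\"odinger equation. Its unknown initial state excites infinitely many undamped modes, which are seen only through an unknown real function of one complex value.

The present work replaces all three errors in \eqref{eq:old} by zero from a prescribed time $T$ on, with no measurement of the state. It also determines how regular the state can remain during the search when the map is only assumed continuous. The table summarizes the results for maps with a unique global maximizer and compatible initial states in $H^2$.
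\begin{center}
\begin{tabular}{llll}
\hline
Maps & Prior knowledge & Possible in & Impossible in\\
\hline
quadratic & none & $H^1$ (Thm.~\ref{th:global}) & \\
continuous & none & $H^{1/2}$ (Thm.~\ref{th:global}) & $H^s$, $s>1/2$ (Thm.~\ref{th:sharp})\\
continuous & initial error bound & $H^s$, $s<1$ (Thm.~\ref{th:peano}) & $H^s$, $s\ge1$ (Thm.~\ref{th:sharp})\\
satisfying \eqref{eq:shape} & same, and constants in \eqref{eq:shape} & $H^1$ (Thm.~\ref{th:peano}) & \\
\hline
\end{tabular}
\end{center}
The continuous maps may have local maxima and flat regions. The last row includes real-analytic maps. Exact convergence uses the exact plant model, noise-free measurements and probing signals of unlimited bandwidth. In the second row the map input is also unbounded during the search. Corollary~\ref{co:noise} gives an approximate version that uses finitely many probing tones and tolerates bounded continuous noise.

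Several tools are borrowed. Gevrey transitions come from flatness-based control \cite{mrr}, and our kernel is a Schr\"odinger version of the time-varying backstepping kernel in \cite{sk}; see also \cite{steeves}. The estimator is an instance of the moment method \cite{fr,tt}. Space-filling series with positive frequencies go back to Salem and Zygmund \cite{sz} (see also \cite{kww}), and Belov \cite{belov} obtained every H\"older exponent below $1/2$. We need a version that tolerates an unknown additive signal. The use of space-filling curves and the need for dense sampling are both classical in global optimization \cite{ss,tz}. The zero-area result combines a local smoothing estimate of the type in \cite{kpv} with a one-dimensional form of a theorem of Mal\'y and Martio \cite{mm}. We prove the versions that we use.

Section~\ref{s:problem} states the problem. Section~\ref{s:design} constructs the probing signals, the estimator and the control laws. Section~\ref{s:analysis} proves convergence and sharpness. An example and conclusions follow in Sections~\ref{s:example} and~\ref{s:conclusion}.

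\section{Problem Formulation}\label{s:problem}

\subsection{Schr\"odinger Mathematical Model}

The plant is that of \cite{source}: for $t\ge0$ and $x\in[0,1]$,
\begin{equation}\label{eq:pde}
u_t+iu_{xx}=0,\qquad u_x(t,0)=0,\qquad u(t,1)=\theta(t),\qquad u(0,\cdot)=u_0 .
\end{equation}
We write $H^s=H^s(0,1)$. For $\theta\in L^1_{\rm loc}$, a \emph{solution} is a function $u\in C([0,\infty);L^2)$ that satisfies
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int_0^1u\varphi\,dx=i\theta\varphi'(1)-i\int_0^1u\varphi''\,dx
\end{equation}
in distributions, for all $\varphi\in H^2$ with $\varphi'(0)=\varphi(1)=0$. Put
\[
\mu_0=0,\qquad \mu_m=(2m-1)^2\pi^2/4\quad(m\ge1).
\]
The functions $\cos(\sqrt{\mu_m}x)$, $m\ge1$, form an orthogonal basis of $L^2$. Testing with them shows that $u_0$ and $\theta$ determine the solution.

For a complex sequence $d=(d_m)_{m\ge0}$, define
\[
E[d](t,x)=\sum_{m}d_me^{i\mu_mt}\cos(\sqrt{\mu_m}x),\qquad
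z_d(t)=\sum_m d_me^{i\mu_mt},\qquad
|d|_s^2=\sum_m(m+1)^{2s}|d_m|^2 .
\]
If $|d|_0<\infty$, then $E[d]$ is a solution with the constant input $d_0$, and it has period $\Pi=8/\pi$. By Parseval's identity in $t$, the map $x\mapsto E[d](\cdot,x)$ is continuous into $L^2_{\rm loc}$, with value $z_d$ at $x=0$. For states that are not continuous in $x$, boundary values are understood in this sense.

Let $[\,\cdot\,]_{3/4}$ be the H\"older seminorm. For intervals $I$ of length at most one,
\begin{equation}\label{eq:free}
\|E[d](t)\|_{H^s}\le C|d|_s\quad(0\le s\le3),\qquad
\|\dot z_d\|_{L^2(I)}+[z_d]_{3/4}\le C|d|_2 .
\end{equation}
The first bound follows from orthogonality and interpolation. For $s=1,2,3$ it is an equivalence of norms on $\{|d|_s<\infty\}$. The bound on $\dot z_d$ follows from Parseval's identity. The H\"older bound follows from the Cauchy--Schwarz inequality and $\sum_m(m+1)^{-4}\min\{2,\mu_mh\}^2\le Ch^{3/2}$, which is seen by splitting the sum at $m=h^{-1/2}$.

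\subsection{Control Problem}

The only measurement is
\[
y(t)=Q(\Theta(t)),\qquad \Theta(t)=u(t,0).
\]
The initial state is unknown and belongs at least to $H^1$. The actuator starts from its known position $\theta(0)=u_0(1)$. We consider maximization, and the following assumption is in force throughout.

\begin{assumption}\label{as:map}
The unknown map $Q:\C\to\R$ is continuous and has a unique global maximizer $\Theta^*$.
\end{assumption}

Let $y^*=Q(\Theta^*)$, and identify $\C$ with $\R^2$, so that $\langle v,w\rangle=\Re(\bar vw)$. We call $Q$ \emph{quadratic} on a set if, on that set,
\[
Q(\Theta)=y^*+\tfrac12\langle\Theta-\Theta^*,H(\Theta-\Theta^*)\rangle
\]
for an unknown symmetric negative definite $H\in\R^{2\times2}$. Given $T>0$, the objective is
\begin{equation}\label{eq:goal}
u(t,\cdot)\equiv\Theta^*,\qquad \theta(t)=\Theta(t)=\Theta^*,\qquad y(t)=y^*\qquad\text{for all }t\ge T.
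\end{equation}
It suffices to treat $T\le1$, which we assume.

\section{Extremum Seeking Boundary Control Design}\label{s:design}

\subsection{Probing and Demodulation Signals}

To produce $e^{-i\omega t}$ at $x=0$, with $\omega>0$, the input must be $e^{-i\omega t}\cosh\sqrt\omega$. This is the origin of the factor $e^{\sqrt\omega}$ in \eqref{eq:old}. The tone $e^{i\omega t}$ needs only the input $e^{i\omega t}\cos\sqrt\omega$, which vanishes when $\omega=\mu_m$, $m\ge1$. We therefore probe with positive frequencies. In this subsection,
\begin{equation}\label{eq:window}
\Theta=\Theta^*+z+r\qquad\text{on a compact interval }I,
\end{equation}
where $r$ is a known probing signal. The task is to recover the unknown signal $z$ from $y$.

The first probing signal makes the gradient and Hessian estimates exact. For $\varepsilon>0$ let
\begin{equation}\label{eq:lacunary}
r(t)=\sum_{j\ge1}a_je^{i\omega_jt},\qquad \omega_j=9^{j^2}\pi^2/4,\qquad a_j=\varepsilon\,\omega_j^{-2/3}.
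\end{equation}
Each $\omega_j$ is one of the $\mu_m$. Hence $r=z_p$ with $p_0=0$ and $|p|_1+\|p\|_{\ell^1}\le C\varepsilon$. For a real signal $f$, define
\[
\cD f(t)=\lim_{j\to\infty}\frac{\omega_j}{\pi a_j}\int_{t-2\pi/\omega_j}^{t}f(t')e^{i\omega_jt'}\,dt'\in\C .
\]

\begin{lemma}\label{le:newton}
Assume \eqref{eq:window}, \eqref{eq:lacunary} and $[z]_{3/4}<\infty$. Let $Q$ be quadratic on an open set containing $\Theta(I)$. Put $G=\cD y$, and let $\hat H$ be the matrix with rows $\cD\Re G$ and $\cD\Im G$. Then, in the interior of $I$,
\[
G=H(\Theta-\Theta^*),\qquad \hat H=H,\qquad z=\hat H^{-1}G-r .
\]
\end{lemma}

\begin{proof}
Consider the interval $[t-2\pi/\omega_j,t]$. On it, $z$ varies by $O(\omega_j^{-3/4})$. The tones with index $l<j$ vary by at most $2\pi a_j\sum_{l<j}(\omega_l/\omega_j)^{1/3}$, and those with $l>j$ by at most $2\sum_{l>j}a_l$. All three quantities are $o(a_j)$. Thus, uniformly for $t'$ in this interval,
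\[
\Theta(t')-\Theta(t)=a_j(e^{i\omega_jt'}-e^{i\omega_jt})+o(a_j).
\]
If $F$ is real and differentiable at $\Theta(t)$ with gradient $g$, it follows that
\[
F(\Theta(t'))=\text{const}+\tfrac12a_j\big(\bar ge^{i\omega_jt'}+ge^{-i\omega_jt'}\big)+o(a_j).
\]
Integration against $e^{i\omega_jt'}$ gives $\cD(F\circ\Theta)(t)=g$. Apply this to $F=Q$ and then to the two components of $\nabla Q$.
\end{proof}

The second probing signal works for every map.

\begin{lemma}\label{le:dense}
For each $a>0$ there is a sequence $p$, with $p_0=0$ and $|p|_{1/2}\le a$, such that for $r=z_p$ the sets
\[
S_h(t,w)=\{t'\in[t-h,t]:|r(t')-w|<h\},\qquad t\in\R,\quad w\in\C,\quad h>0,
\]
all have positive measure. If \eqref{eq:window} holds with this $r$ and a continuous $z$, then, in the interior of $I$,
\begin{equation}\label{eq:argmax}
z(t)=-\operatorname*{arg\,max}_{w\in\C}\ \lim_{h\to0}\frac1{|S_h(t,w)|}\int_{S_h(t,w)}y(t')\,dt' .
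\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be the Hilbert space of sequences with $p_0=0$ and $|p|_{1/2}<\infty$. For a bounded open interval $\Delta$ and an open disk $D$, let $U(\Delta,D)$ consist of those $p\in X$ for which $\{t\in\Delta:z_p(t)\in D\}$ has positive measure.

This set is open. Indeed, if $p\in U(\Delta,D)$, then $z_p$ takes values in a compact subset of $D$ on a set of positive measure. Moreover, convergence in $X$ implies convergence of $z_p$ in $L^2(\Delta)$, and hence in measure.

It is also dense. Take a finitely supported $p$, a time $t'\in\Delta$ and a point $w\in D$. Put $b=w-z_p(t')$ and $L_N=\sum_{m=1}^N(m+1)^{-1}$. For $1\le m\le N$, add $be^{-i\mu_mt'}/((m+1)L_N)$ to $p_m$. The new signal is continuous and equals $w$ at $t'$, so the new sequence lies in $U(\Delta,D)$. The perturbation has norm $|b|L_N^{-1/2}$, which tends to zero.

By Baire's theorem, the intersection of the sets $U(\Delta,D)$ over rational intervals and disks is dense in $X$. Any element of norm at most $a$ has the first property. By continuity of $Q$ and $z$, the limit in \eqref{eq:argmax} equals $Q(\Theta^*+z(t)+w)$. Its only maximizer is $w=-z(t)$.
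\end{proof}

The third probing signal is bounded and continuous. It is a sum of nested spiral scans. Take an integer $M\ge32$, numbers $A>0$ and $0<\delta\le1$, and $J\in\{1,2,\dots,\infty\}$. Put $q=16/M$, $P(\phi)=e^{iM\phi}\cos\phi$ and $\omega_j^\pm=2\pi(M\pm1)M^{2j}/\delta$. Define
\begin{equation}\label{eq:W}
W(t,x)=\frac A2\sum_{0\le j<J}q^j\sum_\pm e^{i\omega_j^\pm t}\cos\Big(\sqrt{\omega_j^\pm}\,x\Big),\qquad
r(t)=W(t,0)=A\sum_{0\le j<J}q^jP\Big(\frac{2\pi M^{2j}t}{\delta}\Big).
\end{equation}

\begin{lemma}\label{le:peano}
We have $|r|\le2A$ and, for $0\le s\le1$,
\begin{equation}\label{eq:Wnorm}
\|W(t)\|_{H^s}\le C_M\,A\,\delta^{-s/2}\sum_{0\le j<J}(16M^{s-1})^j .
\end{equation}
Let $\Delta$ be a closed interval of length $\delta$ on which $|z|\le A$ and $M[z]_{3/4}\delta^{3/4}\le A$. Then some $t\in\Delta$ satisfies $|z(t)+r(t)|\le Aq^J$, where $q^\infty=0$.
\end{lemma}

\begin{proof}
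The first two bounds follow from $q\le1/2$ and $\|\cos(\sqrt\omega\,\cdot)\|_{H^s}\le C\omega^{s/2}$ for $\omega\ge1$. For the last assertion put
\[
\ell_j=\delta M^{-2j},\qquad \phi_j(t)=\frac{2\pi t}{\ell_j},\qquad
g_j=\frac1{Aq^j}\Big(z+A\sum_{l<j}q^lP(\phi_l)\Big),
\]
so that $qg_{j+1}=g_j+P(\phi_j)$. Since $|P'|\le M$, the oscillation of $g_j$ on a subinterval of $\Delta$ of length $\ell_j/M$ is at most
\begin{equation}\label{eq:osc}
\frac{[z]_{3/4}\ell_j^{3/4}}{Aq^j}+2\pi\sum_{n\ge1}(qM^2)^{-n}\le\frac1M+\frac{2\pi}{16M-1}\le\frac2M .
\end{equation}
We construct nested closed intervals $\Delta_j$ of length $\ell_j$ such that $|g_j|\le1$ on $\Delta_j$. Start with $\Delta_0=\Delta$.

On $\Delta_j$ the function $\cos\phi_j$ takes the values $0$ and $1$. Hence $\cos\phi_j(t')=|g_j(t')|$ for some $t'\in\Delta_j$. Choose a closed interval $\Delta'\subset\Delta_j$ of length $\ell_j/M$ that contains $t'$. On $\Delta'$ the factor $e^{iM\phi_j}$ makes a full turn, so some $t''\in\Delta'$ satisfies $e^{iM\phi_j(t'')}\cos\phi_j(t')=-g_j(t')$. Consequently,
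\[
|g_j(t')+P(\phi_j(t''))|\le2\pi/M .
\]
Let $\Delta_{j+1}\subset\Delta'$ have length $\ell_j/M^2$ and contain $t''$. On it, $P(\phi_j)$ varies by at most $2\pi/M$. With \eqref{eq:osc}, this gives $|g_j+P(\phi_j)|\le(2+4\pi)/M<q$ on $\Delta_{j+1}$, which completes the induction.

If $J$ is finite, take any $t\in\Delta_J$. Otherwise take the point of $\bigcap_j\Delta_j$.
\end{proof}

\subsection{PDE-Error Dynamics and Their Estimation}

Define the coefficients $c$ of the initial error by $E[c](0,\cdot)=u_0-\Theta^*$, that is,
\[
c_0=u_0(1)-\Theta^*,\qquad c_m=2\int_0^1\big(u_0(x)-u_0(1)\big)\cos(\sqrt{\mu_m}x)\,dx\quad(m\ge1).
\]
Integration by parts shows that $|c|_1$ is equivalent to $\|u_0-\Theta^*\|_{H^1}$. We call $u_0$ a \emph{compatible $H^2$ state} if $u_0\in H^2$ and $u_0'(0)=0$. In that case $|c|_2$ is equivalent to $\|u_0-\Theta^*\|_{H^2}$.

Our controllers generate a solution $R$ of the PDE with $R(0,\cdot)=0$ and apply its boundary value. By linearity and uniqueness,
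\begin{equation}\label{eq:error}
\theta(t)=\theta(0)+R(t,1)\qquad\Longrightarrow\qquad u-\Theta^*=E[c]+R .
\end{equation}
It is therefore enough to identify $c$ and then make $R$ equal to $-E[c]$.

Let $\sigma$ be the step function that equals $0$ for $t\le0$ and $1$ for $t\ge1$, with $\sigma'$ proportional to $\exp(-t^{-2}(1-t)^{-2})$ in between. This is the standard Gevrey step of order $3/2$: $|\sigma^{(j)}|\le C^j(j!)^{3/2}$ for all $j\ge0$. For $I=[b,b+\tau]$ with $\tau\le1$, put $\chi_I(t)=\sigma((t-b)/\tau)$. We write
\[
K(\tau)=\exp(C_0\tau^{-2}),
\]
where $C_0\ge1$ is an absolute constant, large enough for the next two lemmas. Both use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:series}
\sum_{j\ge0}X^j/\sqrt{j!}\le\sqrt2\,e^{X^2}\qquad(X\ge0).
\end{equation}

\begin{lemma}\label{le:moment}
There are functions $\psi_m^I$, $m\ge0$, such that $|\psi_m^I|\le K(\tau)$ and $\int_I\psi_m^Iz_d\,dt=d_m$ for all $d\in\ell^1$.
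\end{lemma}

\begin{proof}
The entire function $F(\omega)=\omega\cos\sqrt\omega$ has simple zeros at the $\mu_m$. Define
\[
F_m(\zeta)=\frac{F(\mu_m+\zeta)}{\zeta F'(\mu_m)}=\sum_{j\ge0}f_{m,j}\zeta^j ,
\]
so that $F_m(0)=1$ and $F_m(\mu_n-\mu_m)=0$ for $n\ne m$.

For $m\ge1$ write $\sqrt{\mu_m+\zeta}=\sqrt{\mu_m}+h$, choosing the root with nonnegative real part. Then $h(\sqrt{\mu_m+\zeta}+\sqrt{\mu_m})=\zeta$, and the second factor has modulus at least $\max\{\sqrt{\mu_m},|h|\}$. Hence
\[
|\cos\sqrt{\mu_m+\zeta}|=|\sin h|\le|h|e^{|h|}\le|\zeta|\mu_m^{-1/2}e^{\sqrt{|\zeta|}} .
\]
Since $|F'(\mu_m)|=\sqrt{\mu_m}/2$, we obtain $|F_m(\zeta)|\le2(1+|\zeta|)e^{\sqrt{|\zeta|}}\le4e^{2\sqrt{|\zeta|}}$. This also holds for $F_0(\zeta)=\cos\sqrt\zeta$. Cauchy's estimate on $|\zeta|=j^2$ gives $|f_{m,j}|\le4e^{2j}/(j!)^2$. Set
\[
\psi_m^I(t)=e^{-i\mu_mt}\sum_{j\ge0}f_{m,j}(i\partial_t)^j\chi_I'(t).
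\]
By \eqref{eq:series}, the series converges uniformly and is bounded by $K(\tau)$. Integration by parts yields
\[
\int_I\psi_m^Ie^{i\mu_nt}dt=F_m(\mu_n-\mu_m)\int_I\chi_I'e^{i(\mu_n-\mu_m)t}dt ,
\]
which equals $1$ if $n=m$ and $0$ otherwise.
\end{proof}

\subsection{Schr\"odinger Compensation via Time-Varying Backstepping}

The following transformation switches a given solution on during the interval $I$:
\begin{align*}
(\cM_Iw)(t,x)&=\chi_I(t)w(t,x)+\int_0^x\cK(t,x,\xi)w(t,\xi)\,d\xi,\\
\cK(t,x,\xi)&=\sum_{j\ge0}\beta_j(x,\xi)\,(i\partial_t)^{j+1}\chi_I(t),\qquad
\beta_j(x,\xi)=\frac x2\,\frac{(x^2-\xi^2)^j}{4^j\,j!\,(j+1)!}.
\end{align*}

\begin{lemma}\label{le:switch}
Let $w$ be either $E[d]$ with $|d|_0<\infty$, or the function $W$ in \eqref{eq:W}. Then $v=\cM_Iw$ is a solution with the continuous input $v(t,1)$. It vanishes before $I$ and equals $w$ after $I$. Moreover, for $0\le s\le3$,
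\[
v(t,0)=\chi_I(t)w(t,0),\qquad \|v(t)\|_{H^s}\le K(\tau)\|w(t)\|_{H^s},\qquad |v(t,1)|\le|w(t,1)|+K(\tau)\|w(t)\|_{L^2}.
\]
If $w$ is continuous in time with values in $H^s$, then so is $v$.
\end{lemma}

\begin{proof}
On $0\le\xi\le x\le1$, the derivatives of $\beta_j$ of order at most three are bounded by $C^{j+1}/(j!(j+1)!)$. By \eqref{eq:series}, $\cK$ and its spatial derivatives up to that order are bounded by $\exp(C\tau^{-2})$. The series may also be differentiated in $t$. This proves the bound at $x=1$, and the norm bound and continuity for $s=0$ and $s=3$. Interpolation gives the other values of $s$. The kernel vanishes for $t\notin I$, and the integral term vanishes at $x=0$.

A direct calculation gives $(\partial_x^2-\partial_\xi^2)\beta_j=\beta_{j-1}$, with $\beta_{-1}=0$. Therefore
\[
\cK_{xx}-\cK_{\xi\xi}=i\cK_t,\qquad \cK(t,x,x)=\tfrac i2x\chi_I'(t),\qquad \cK_\xi(t,x,0)=0 .
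\]
Suppose first that $w$ is smooth, with $w_{xx}=iw_t$ and $w_x(t,0)=0$. Then $v_x(t,0)=0$, and two integrations by parts give
\[
v_{xx}-iv_t=\Big(2\frac{d}{dx}\cK(t,x,x)-i\chi_I'\Big)w-\cK_\xi(t,x,0)w(t,0)+\int_0^x(\cK_{xx}-\cK_{\xi\xi}-i\cK_t)w\,d\xi=0 .
\]
In general, the partial sums of $w$ are smooth and converge in $C(\R;L^2)$, and their values at $x=1$ converge uniformly. We may thus pass to the limit in \eqref{eq:weak}.
\end{proof}

\subsection{Extremum Seeking Control Laws}

Both controllers apply the input in \eqref{eq:error}. Each correction uses measurements from an earlier interval only. The closed-loop solution is therefore defined uniquely, one interval after another.

\medskip\noindent\textbf{Controller I (one correction).}
Divide $[0,T]$ into three equal consecutive intervals $I_1,I_2,I_3$. Let $p$ be the probing sequence of \eqref{eq:lacunary} or of Lemma~\ref{le:dense}. On $I_2$, compute an estimate $\hat z$ by the formula for $z$ in Lemma~\ref{le:newton} or Lemma~\ref{le:dense}, respectively. Set
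\begin{equation}\label{eq:law1}
\hat c_m=\int_{I_2}\psi_m^{I_2}\hat z\,dt,\qquad R=\cM_{I_1}E[p]-\cM_{I_3}E[p+\hat c].
\end{equation}
In \emph{persistent operation}, $E[p]$ is never switched off, and intervals of length $T/3$ alternate between estimation and correction. On each correction interval $I$, the term $-\cM_IE[\hat c]$ is added to $R$, with the latest estimate $\hat c$. A \emph{cycle} is an estimation interval together with the next correction interval.

\medskip\noindent\textbf{Controller II (successive corrections).}
This controller uses a known bound $|c|_2\le B$. We describe it for $B=1$; in general it is applied to $u/B$. Its parameters $M$, $N_0\ge2$ and $J_k$ are chosen in the proof of Theorem~\ref{th:peano}. With $\lambda=15/14$, put
\begin{gather*}
t_k=T(1-\lambda^{-k/2}),\qquad \tau_k=\frac{t_{k+1}-t_k}3,\qquad N_k=N_0^{\lambda^k},\qquad \delta_k=\frac{\tau_k}{\lceil N_k^{2.6}\rceil},\\
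A_0=2,\qquad A_{k+1}=2N_k^{-3/2}.
\end{gather*}
Stage $k\ge0$ occupies $[t_k,t_{k+1}]$, which is divided into three equal consecutive intervals $I_{k,1},I_{k,2},I_{k,3}$. Let $W_k$ and $r_k$ be given by \eqref{eq:W} with $(A,\delta,J)=(A_k,\delta_k,J_k)$.

Divide $I_{k,2}$ into cells $\Delta$ of length $\delta_k$. In each closed cell, record the first time $t_\Delta$ at which $y$ is largest, and put $\hat z_k=-r_k(t_\Delta)$ on $\Delta$. Define
\begin{equation}\label{eq:law2}
\hat c^k_m=\begin{cases}\displaystyle\int_{I_{k,2}}\psi_m^{I_{k,2}}\hat z_k\,dt,&m+1\le N_k,\\ 0,&m+1>N_k,\end{cases}
\qquad
R=\sum_{k\ge0}\Big(\cM_{I_{k,1}}W_k-\cM_{I_{k,3}}\big(W_k+E[\hat c^k]\big)\Big).
\end{equation}
The sum is finite at every $t<T$. For $t\ge T$, the input is held at $\lim_{t\uparrow T}\theta(t)$.

\section{Stability and Convergence Analysis}\label{s:analysis}

\subsection{Global Convergence Without Prior Bounds}

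\begin{theorem}\label{th:global}
Let $0<T\le1$ and $a>0$. Consider Controller~I in one of the following cases.
\begin{itemize}
\item[(a)] The probing signal is \eqref{eq:lacunary}, scaled so that $|p|_1+\|p\|_{\ell^1}\le a$, and $u_0$ is a compatible $H^2$ state. The map is quadratic on $\C$, or at least on a disk centered at $\Theta^*$ of radius greater than $\|c\|_{\ell^1}+a$. Put $s=1$.
\item[(b)] The probing signal is that of Lemma~\ref{le:dense}, $u_0\in H^1$, and $Q$ is any map satisfying Assumption~\ref{as:map}. Put $s=1/2$.
\end{itemize}
Then $\theta$ is continuous, $u\in C([0,\infty);H^s)$, and \eqref{eq:goal} holds. With $C$ depending only on $T$,
\begin{equation}\label{eq:bound1}
\|u(t)-\Theta^*\|_{H^s}+|\theta(t)-\Theta^*|\le C\big(\|u_0-\Theta^*\|_{H^1}+a\big),\qquad t\ge0 .
\end{equation}
In persistent operation, $u^\Pi=\Theta^*+E[p]$ is a $\Pi$-periodic closed-loop solution with $\theta\equiv\Theta^*$. A solution that begins a cycle at $u^\Pi+E[c]$, with $c$ as in the respective case, equals $u^\Pi$ from the end of that cycle on. During the cycle,
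\begin{equation}\label{eq:stable}
\|u(t)-u^\Pi(t)\|_{H^n}\le C|c|_n,\qquad n=1,2,3 .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Exact estimation.} By \eqref{eq:error}, \eqref{eq:law1} and Lemma~\ref{le:switch}, we have $\Theta=\Theta^*+z_c+z_p$ on $I_2$. In case (a), $[z_c]_{3/4}<\infty$ by \eqref{eq:free}, and $|\Theta-\Theta^*|\le\|c\|_{\ell^1}+a$. So Lemma~\ref{le:newton} applies. In case (b), $|c|_1<\infty$ implies $c\in\ell^1$. So $z_c$ is continuous and Lemma~\ref{le:dense} applies. In both cases $\hat z=z_c$, and Lemma~\ref{le:moment} gives $\hat c=c$.

\textbf{Convergence to the extremum.} It follows that
\[
u-\Theta^*=E[c]+\cM_{I_1}E[p]-\cM_{I_3}E[p+c],
\]
which vanishes for $t\ge T$. Continuity and \eqref{eq:bound1} follow from \eqref{eq:free} and Lemma~\ref{le:switch}.

\textbf{Stability of the periodic solution.} The input of $u^\Pi$ is $\Theta^*$ because $p_0=0$. If a cycle begins at $u^\Pi+E[c]$, the first step again gives $\hat c=c$. Hence $u-u^\Pi=E[c]-\cM_IE[c]$, where $I$ is the correction interval. This proves \eqref{eq:stable}. The error is zero after $I$, so all later estimates are zero.
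\end{proof}

Since the error obeys a linear bound and vanishes after one cycle, $u^\Pi$ is exponentially stable at every rate with respect to these perturbations. The stability is global in case (b), and in case (a) when the map is quadratic on $\C$. For $n=3$, \eqref{eq:stable} controls the $H^1$ norm of the time derivative of the error, which is the PDE norm used in \cite{source}. In case (a), even with the probing left on, the errors \eqref{eq:old} become $0$, at most $a$, and at most $\|H\|a^2/2$.

\subsection{Convergence with Bounded Continuous Signals}

A bound on the initial error allows a more regular search.

\begin{theorem}\label{th:peano}
Let $0<T\le1$ and $B>0$. Consider one of the following cases.
\begin{itemize}
\item[(a)] An exponent $1/2<s<1$ is given, and the admissible maps are all those satisfying Assumption~\ref{as:map}.
\item[(b)] The exponent is $s=1$, and constants $\kappa\ge1$ and $0<\gamma\le1$ are given. The admissible maps also satisfy
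\begin{equation}\label{eq:shape}
Q(\Theta^*+Bv)\ge Q(\Theta^*+Bw)\quad\Longrightarrow\quad|v|\le\kappa|w|^\gamma\qquad(|v|,|w|\le6).
\end{equation}
\end{itemize}
The parameters of Controller~II can be chosen so that the following holds for every admissible map and every compatible $H^2$ state with $|c|_2\le B$. The solution belongs to $C([0,\infty);H^s)$, the signals $\theta$, $\Theta$ and $y$ are continuous, and \eqref{eq:goal} holds. Furthermore,
\begin{equation}\label{eq:bound2}
|\Theta(t)-\Theta^*|\le6B,\qquad \|u(t)-\Theta^*\|_{H^s}\le CB\exp\big(-(T-t)^{-2}\big),\qquad0\le t<T .
\end{equation}
The parameters and $C$ depend only on $(T,s)$ in case (a), and only on $(T,\kappa,\gamma)$ in case (b).
\end{theorem}

Condition \eqref{eq:shape} holds with $\gamma=1$ and $\kappa=\sqrt{h_2/h_1}$ if
\begin{equation}\label{eq:growth}
h_1|\Theta-\Theta^*|^2\le y^*-Q(\Theta)\le h_2|\Theta-\Theta^*|^2\qquad\text{for }|\Theta-\Theta^*|\le6B,
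\end{equation}
where $0<h_1\le h_2$. It also holds, for some $\kappa$ and $\gamma$, if $Q$ is Lipschitz on this disk and $y^*-Q(\Theta)\ge h|\Theta-\Theta^*|^n$ there for some $h>0$ and $n\ge1$. By the \L{}ojasiewicz inequality, this includes every real-analytic map satisfying Assumption~\ref{as:map}.

\begin{proof}[Proof of Theorem~\ref{th:peano}]
By scaling, assume $B=1$.

\textbf{Choice of parameters.} In case (a), choose $M\ge32$ with $16M^{s-1}\le1/2$, and let $J_k=\infty$. In case (b), choose $M\ge32$ with $16\le(M/16)^{\gamma/100}$, and let $J_k$ be the least positive integer with $\kappa(2q^{J_k})^\gamma\le\delta_k$. Minimality gives $q^{-J_k}\le2q^{-1}(\kappa/\delta_k)^{1/\gamma}$, and hence $16^{J_k}\le C\delta_k^{-0.01}$. In both cases, the series for $W_k$ converges in $C(\R;H^s)$, and \eqref{eq:Wnorm} gives
\begin{equation}\label{eq:Wk}
\|W_k(t)\|_{H^s}\le CA_k\delta_k^{-0.51}.
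\end{equation}
The quantities $\tau_k^{-2}$, $(T-t_{k+1})^{-2}$ and $\ln N_k$ are all proportional to $\lambda^k$. For large $N_0$ and all $k$, we therefore have
\begin{equation}\label{eq:param}
\tau_k^{-1}\le K(\tau_k)\le N_k^{0.01},\qquad N_k^{-0.05}\le\exp\big(-(T-t_{k+1})^{-2}\big).
\end{equation}
In particular, $\frac12N_k^{-2.61}\le\delta_k\le N_k^{-2.6}$. Note also that $A_k\ge2N_k^{-1.4}$, with equality for $k\ge1$. We will increase $N_0$ twice more, independently of $k$.

\textbf{Error dynamics.} Put $c^0=c$ and $c^{k+1}=c^k-\hat c^k$. By \eqref{eq:error} and \eqref{eq:law2}, during stage $k$,
\begin{equation}\label{eq:stage}
u-\Theta^*=E[c^k]+\cM_{I_{k,1}}W_k-\cM_{I_{k,3}}\big(W_k+E[\hat c^k]\big).
\end{equation}
Write $z_k=z_{c^k}$. We prove by induction that
\begin{equation}\label{eq:induction}
|c^k|_2\le2,\qquad \|c^k\|_{\ell^1}\le A_k .
\end{equation}
For $k=0$ this follows from the Cauchy--Schwarz inequality. Assume it for some $k$.

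\textbf{Accuracy of the peak readings.} On $I_{k,2}$ we have $\Theta-\Theta^*=z_k+r_k$, whose modulus is at most $3A_k\le6$. Also $|z_k|\le A_k$. By \eqref{eq:free}, for large $N_0$,
\[
M[z_k]_{3/4}\delta_k^{3/4}\le CMN_k^{-1.95}\le A_k .
\]
Lemma~\ref{le:peano} thus provides, in every cell, a time at which $|\Theta-\Theta^*|\le2q^{J_k}$. In case (a), $\Theta$ passes through $\Theta^*$ in the cell, so $\Theta(t_\Delta)=\Theta^*$ by uniqueness of the maximizer. In case (b), \eqref{eq:shape} gives $|\Theta(t_\Delta)-\Theta^*|\le\delta_k$. Below we use only the weaker bound
\begin{equation}\label{eq:reading}
|z_k(t_\Delta)+r_k(t_\Delta)|\le2\delta_k .
\end{equation}

\textbf{Contraction of the error.} On a cell $\Delta$, \eqref{eq:reading} gives $|z_k-\hat z_k|\le\int_\Delta|\dot z_k|\,dt+2\delta_k$. Integrating over the cells and using \eqref{eq:free}, we obtain $\|z_k-\hat z_k\|_{L^1(I_{k,2})}\le C\delta_k$. By Lemma~\ref{le:moment} and \eqref{eq:param}, for large $N_0$,
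\[
|c^{k+1}_m|\le CK(\tau_k)\delta_k\le CN_k^{-2.59}\le N_k^{-5/2}\qquad(m+1\le N_k).
\]
The remaining coefficients have never been changed, so $c_m^{k+1}=c_m$ for $m+1>N_k$. Since $|c|_2\le1$ and $\sum_{n>N}n^{-4}\le N^{-3}$ for $N\ge2$, we conclude that
\begin{equation}\label{eq:contract}
|c^{k+1}|_2^2\le2,\qquad \|c^{k+1}\|_{\ell^1}\le2N_k^{-3/2}=A_{k+1},\qquad |c^{k+1}|_1^2\le2N_k^{-2}.
\end{equation}
In each inequality, the corrected coefficients and the remaining ones each contribute at most half of the right side. This proves \eqref{eq:induction}.

\textbf{Convergence to the extremum.} Let $k\ge1$. By \eqref{eq:contract} and \eqref{eq:Wk},
\[
|c^k|_1+|\hat c^k|_1\le CN_k^{-14/15},\qquad
\|W_k(t)\|_{H^s}\le CN_k^{-1.4+2.61\cdot0.51}\le CN_k^{-0.06}.
\]
Now \eqref{eq:stage}, Lemma~\ref{le:switch} and \eqref{eq:param} give $\|u(t)-\Theta^*\|_{H^s}\le CN_k^{-0.05}$ during stage $k$. By \eqref{eq:param}, this implies the second bound in \eqref{eq:bound2}. Stage $0$ is covered by enlarging $C$.

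Thus $u(t)\to\Theta^*$ in $H^s$ as $t\uparrow T$. Because $s>1/2$, the convergence is uniform in $x$, and the input held after $T$ is $\Theta^*$. The extension by $u\equiv\Theta^*$ is continuous in $H^s$ and satisfies \eqref{eq:weak}. This proves \eqref{eq:goal}.

Finally, by Lemma~\ref{le:switch}, $\Theta-\Theta^*$ equals $z_k+\chi_{I_{k,1}}r_k$ on $I_{k,1}\cup I_{k,2}$. On $I_{k,3}$ it is a convex combination of $z_k+r_k$ and $z_{k+1}$. Its modulus is therefore at most $3A_k\le6$.
\end{proof}

\begin{corollary}\label{co:noise}
In Theorem~\ref{th:peano}(b), assume \eqref{eq:growth} with known $h_1,h_2$, and take $\gamma=1$ and $\kappa=\sqrt{h_2/h_1}$. Suppose that $y$ is corrupted by continuous additive noise with a known bound $0<\nu\le1$. If Controller~II is stopped after a suitable finite number of stages and its input is then held, we have
\[
\sup_{t\ge T}\ \sup_{0\le x\le1}|u(t,x)-\Theta^*|\le C\nu^{1/4},
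\]
where $C$ depends only on $T$, $B$, $h_1$ and $h_2$.
\end{corollary}

\begin{proof}
Scale to $B=1$. At the peak of the noisy signal, the true output is within $2\nu$ of its maximum over the cell. By \eqref{eq:growth}, the reading error is then at most $\delta_k+\sqrt{2\nu/h_1}$. Stop before the first stage $k$ with $\delta_k<\sqrt{2\nu/h_1}$. All earlier stages satisfy \eqref{eq:reading}, so afterwards $|u-\Theta^*|=|E[c^k]|\le A_k$. If $k\ge1$, then $A_k\le C\delta_k^{1.4/2.61}\le C\nu^{1/4}$. If $k=0$, then $\nu>h_1\delta_0^2/2$, and it suffices to enlarge $C$.
\end{proof}

\subsection{Sharpness of the Regularity Thresholds}

By Lemma~\ref{le:peano} with constant $z$ and $J=\infty$, the boundary value of a solution in $H^s$, $s<1$, can fill a disk. No input can achieve this with finite energy.

\begin{lemma}\label{le:area}
If a solution of \eqref{eq:pde} belongs to $L^\infty_{\rm loc}([0,\infty);H^1)$, then $\Theta([0,\infty))$ has zero area.
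\end{lemma}

\begin{proof}
Since $u$ is continuous in $L^2$, the local $H^1$ bound holds at every time. Integrate by parts in \eqref{eq:weak} for test functions that vanish near $x=1$. By density,
\begin{equation}\label{eq:weak1}
\frac d{dt}\int_0^1u\varphi\,dx=i\int_0^1u_x\varphi'\,dx\qquad(\varphi\in H^1,\ \varphi(1)=0).
\end{equation}
Fix $\eta\in C_c^\infty(0,\infty)$ and put $f=\eta\Theta$. It suffices to prove that $f(\R)$ has zero area.

\textbf{H\"older continuity.} For $0<h\le1$, let $\varphi_h(x)=2h^{-2}\max\{h-x,0\}$. Then
\[
\Big|\Theta-\int_0^1u\varphi_h\,dx\Big|\le h^{1/2}\|u_x\|_{L^2},\qquad\|\varphi_h'\|_{L^2}=2h^{-3/2}.
\]
On bounded time intervals, \eqref{eq:weak1} thus gives $|\Theta(t)-\Theta(t')|\le C(h^{1/2}+|t-t'|h^{-3/2})$. Taking $h=|t-t'|^{1/2}$ shows that $f$ is H\"older continuous with exponent $1/4$.

\textbf{Half a derivative in time.} Let $V(\omega,x)$ and $V_1(\omega,x)$ be the Fourier transforms in $t$ of $\eta u$ and $\eta'u$. By \eqref{eq:weak1}, $V_{xx}+\omega V=-iV_1$ and $V_x(\omega,0)=0$. Take a smooth function $\zeta(x)$ equal to $1$ near $0$ and to $0$ near $1$. Then
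\[
(\zeta V)_{xx}+\omega\zeta V=g,\qquad g=-i\zeta V_1+2\zeta'V_x+\zeta''V .
\]
By Plancherel's theorem, $g\in L^2(\R\times(0,1))$. Multiply the equation by $e^{i\sqrt\omega x}$, with $\Im\sqrt\omega\ge0$, and integrate over $(0,1)$. This gives
\[
i\sqrt\omega\,V(\omega,0)=\int_0^1g(\omega,x)e^{i\sqrt\omega x}dx .
\]
Since $V(\omega,0)=\hat f(\omega)$, we obtain $\int|\omega||\hat f|^2d\omega\le\|g\|_{L^2}^2$. Consequently,
\begin{equation}\label{eq:half}
\iint_{\R^2}\frac{|f(t)-f(t')|^2}{|t-t'|^2}\,dt\,dt'<\infty .
\end{equation}

\textbf{Covering the image.} For a half-open dyadic interval $D$, let $f_D$ be the mean of $f$ on $D$. Let $D^+$ be its parent and $D'=D^+\setminus D$. Put $e_D=|f_D-f_{D^+}|=\frac12|f_D-f_{D'}|$. By Jensen's inequality, $e_D^2$ is at most the part of the integral \eqref{eq:half} over $D\times D'$. These squares are disjoint, so $\sum_De_D^2<\infty$.

Fix $t$ and $n_0$, and let $D_n$ be the dyadic interval of length $2^{-n}$ that contains $t$. H\"older continuity gives $e_{D_n}\le C2^{-n/4}$. Hence $2^{n/8}e_{D_n}$ attains its maximum over $n\ge n_0$. At a maximizing index $n$,
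\[
|f(t)-f_{D_n}|\le\sum_{j>n}e_{D_j}\le e_{D_n}\sum_{l\ge1}2^{-l/8}\le12\,e_{D_n}.
\]
Thus $f(\R)$ is covered by the closed disks with centers $f_D$ and radii $12e_D$, where $|D|\le2^{-n_0}$. Their total area is $144\pi\sum_{|D|\le2^{-n_0}}e_D^2$, which tends to zero as $n_0\to\infty$.
\end{proof}

In the next theorem, a \emph{deterministic controller} is any rule that assigns an input $\theta$ to the measured signals. These may include the whole state $u$ as well as $y$. The controller \emph{attains accuracy $\rho$ in $H^s$} on a map $Q$ if a closed-loop solution with $u_0=0$ exists, and every such solution satisfies
\[
u\in L^\infty_{\rm loc}([0,\infty);H^s),\qquad\limsup_{t\to\infty}|\Theta(t)-\Theta^*|\le\rho .
\]

\begin{theorem}\label{th:sharp}
Let $\mathcal Q$ be the set of $C^\infty$ maps that satisfy Assumption~\ref{as:map} and are quadratic near their maximizer.
\begin{itemize}
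\item[(a)] If $s>1/2$ and $\rho\ge0$, no deterministic controller attains accuracy $\rho$ in $H^s$ on every $Q\in\mathcal Q$.
\item[(b)] If $s\ge1$ and $0\le\rho<B/2$, no deterministic controller attains accuracy $\rho$ in $H^s$ on every $Q\in\mathcal Q$ with $|\Theta^*|\le B$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{A point that is never visited.} Suppose that such a controller exists, and take a closed-loop solution for $Q_0(w)=-|w|^2$. By interpolation it is continuous in $H^{s'}$ for $1/2<s'<s$, so $\Theta$ is continuous. Since $\limsup_{t\to\infty}|\Theta(t)|\le\rho$, the set
\[
Z=\Theta([0,\infty))\cup\{w:|w|\le\rho\}
\]
is compact. In case (a), choose $w_1\notin Z$ with $|w_1|>2\rho$. In case (b), Lemma~\ref{le:area} allows us to choose $w_1\notin Z$ with $2\rho<|w_1|<B$.

\textbf{An indistinguishable map.} Take a smooth function $b:\C\to[0,1]$ that equals $1$ near $w_1$ and vanishes on $Z$. Define
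\[
Q_1(w)=(1-b(w))Q_0(w)+b(w)\big(1-|w-w_1|^2\big).
\]
Then $Q_1\in\mathcal Q$, its maximizer is $w_1$, and $Q_1=Q_0$ on $Z$. The same solution produces the same measurements for $Q_1$, so it is a closed-loop solution for $Q_1$. But $\liminf_{t\to\infty}|\Theta(t)-w_1|\ge|w_1|-\rho>\rho$, a contradiction.
\end{proof}

For $u_0=0$ we have $|c|_2=|\Theta^*|$. Hence the exponent $1/2$ in Theorem~\ref{th:global}(b) cannot be increased, and Theorem~\ref{th:peano}(a) fails at $s=1$. In particular, condition \eqref{eq:shape} cannot simply be dropped from Theorem~\ref{th:peano}(b).

\section{An Example}\label{s:example}

The map simulated in \cite{source} has $H=-\left[\begin{smallmatrix}1&1\\1&1.5\end{smallmatrix}\right]$, $\Theta^*=1.5+i$ and $y^*=1$. For $u_0=0$, the response under Controller~I with the probing signal \eqref{eq:lacunary} is available in closed form. Here $c=(-\Theta^*,0,0,\dots)$, and
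\[
\Theta(t)=\big(\chi_{I_1}(t)-\chi_{I_3}(t)\big)r(t)+\chi_{I_3}(t)\,(1.5+i).
\]
The map input stays within distance $a$ of the segment from $0$ to $\Theta^*$, and $y(t)=1$ for $t\ge T$. Both $a$ and $T$ can be arbitrarily small, although the bound on the boundary input grows as $T$ decreases.

Now allow a narrow, higher peak at an unknown point of the disk $|w|\le2$. Controller~II with $B=2$ reaches that peak at time $T$, with the state in $H^s$ for any chosen $s<1$. By the argument of Theorem~\ref{th:sharp}, no deterministic controller with finite-energy solutions succeeds on the original map and on all such modifications.

\section{Conclusions}\label{s:conclusion}

With a known model and noise-free measurements, the output of the map suffices to bring the Schr\"odinger equation exactly to the optimum in any prescribed time. Positive-frequency probing removes the exponential growth of the boundary input with the probing frequency. Finite energy suffices for quadratic maps and, given a bound on the initial error, for maps that satisfy \eqref{eq:shape} with known constants. For all continuous maps with a unique global maximizer, a deterministic search from compatible $H^2$ states can stay in $H^s$ exactly when $s\le1/2$ if no bound on the initial error is known, and exactly when $s<1$ if one is. We do not claim that the noise exponent in Corollary~\ref{co:noise} is optimal, and errors in the plant model are not treated.

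\end{document}
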